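\documentclass{article}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{geometry, booktabs, enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}

\title{The Worst-Case Slowdown of Conjugate Gradients\\ under Randomized Nystr\"om Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the randomized Nystr\"om preconditioner can slow down the conjugate gradient method (CG) in exact arithmetic.
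Suppose CG reduces the energy error by a factor $\eps\le 1/2$ within $T$ iterations for every right-hand side.
We prove that Nystr\"om preconditioned CG with sketch size $\ell\ge2$ does so within $T\log_{\ell/(\ell-1)}T+O(\ell T)$ iterations.
We construct matrices on which, with probability at least $0.9$, some right-hand side needs this many.
Thus even a rank-one correction of the identity can cost a factor $\log_2T$.
When $\log(1/\eps)$ lies between a constant multiple of $\log(T\ell)$ and $T^{1/4}$, a lower bound of $\Omega(\ell T\log T)$ also holds for a fixed right-hand side, with dimension and condition number polynomial in $T\ell$.
These systems occur as the first Newton system of the interior point solver Nys-IP-PMM on separable quadratic programs.
\end{abstract}

\section{Introduction}
A matrix-free interior point method spends most of its time on linear systems of the form
\begin{equation}\label{eq:system}
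(N+\delta I)\,\Delta y=\xi,
\end{equation}
where $N\in\R^{m\times m}$ is positive semidefinite, $\delta>0$, and $N$ is available through matrix-vector products (\emph{matvecs}).
The solver Nys-IP-PMM of Chu, Santos, and Udell \cite{CSU} treats \eqref{eq:system} by preconditioned conjugate gradients (PCG).
It uses the randomized Nystr\"om preconditioner \cite{FTU}, which is built from $\ell$ matvecs.
The number of PCG iterations is provably logarithmic once the sketch size $\ell$ exceeds roughly eight times the effective dimension of $N$ \cite[Thm.~4.1]{CSU}.

The solver is run with far smaller sketches.
On the support vector machine problems of \cite{CSU}, the theorem asks for $\ell>m$ after the first few outer iterations (see Section~\ref{sec:sketch}).
The support for small sketches is empirical: in those experiments, the Nystr\"om variant often beats plain CG and is ``never much slower'' \cite[sect.~5]{CSU}.

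There are good reasons to expect a theorem behind this observation.
The preconditioner differs from the identity by a matrix of rank less than $\ell$, and it at most doubles the condition number.
If it were built from exact leading eigenvectors, the preconditioned spectrum would be a subset of the original one.
We therefore ask: \emph{if CG needs $T$ iterations, how many can Nystr\"om PCG need?}
The answer shows how far the inner iteration guarantee of \cite{CSU} can be extended to arbitrary sketch sizes, with plain CG as the benchmark.

\paragraph{Contributions}
All our results concern exact arithmetic.
Let $T$ be the number of CG iterations that reduce the energy error by a factor $\eps\le1/2$ for every right-hand side.
We show that the largest possible value of the same quantity for Nystr\"om PCG is
\begin{equation}\label{eq:answer}
\frac{T\ln T}{\ln\frac{\ell}{\ell-1}}+O(\ell T),\qquad \ell\ge2.
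\end{equation}
The upper bound holds for every matrix and every full-rank test matrix, and does not involve the dimension, the condition number, or $\eps$ (Theorem~\ref{thm:upper}).
The lower bound holds with probability at least $0.9$ for a Gaussian test matrix (Theorem~\ref{thm:sharp}).
For example, when $T=100$ and $\ell=20$, the worst case lies between $7900$ and $18000$ iterations.

The matrices that attain \eqref{eq:answer} are enormous, and the slow right-hand side may depend on the sketch.
A second construction fixes the right-hand side in advance, has dimension and condition number polynomial in $T\ell$, and still forces $\Omega(\ell T\log T)$ iterations (Theorem~\ref{thm:poly}).
It requires $C\ln(T\ell)\le\ln(1/\eps)\le T^{1/4}$ for a constant $C$.
In particular, at inverse polynomial accuracy, preconditioning can raise the iteration count from $O(\log^4m)$ to $m^{\Omega(1)}$.
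We realize these systems as the first Newton system of Nys-IP-PMM (Corollary~\ref{cor:qp}).

\paragraph{Comparison to other analyses of Nystr\"om PCG}
Table~\ref{tab:compare} lists the available bounds.
The iteration bounds in \cite{FTU,ZFU,CSU} go through the condition number, so they do not register the loss of eigenvalue clusters.
Chen et al.\ \cite{CHLZ} show that block CG, started from the right-hand side together with the test matrix, is at least as accurate as Nystr\"om PCG after a comparable number of passes over $N$; see also \cite[sect.~7.2]{EKN}.
Derezi\'nski, Epperly, and Meyer \cite{DEM} prove lower bounds for all matvec algorithms, in terms of the condition number and the number of outlying singular values.
Bounds of that kind cannot separate two algorithms on one matrix.

It is well known that a preconditioner can slow CG down even while it lowers the condition number; see the examples of Carson, Liesen, and Strako\v{s} \cite{CLS}.
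It also follows from interlacing that if $N$ has only $T$ distinct eigenvalues, then Nystr\"om PCG terminates within $\ell T$ steps.
Our results show that the factor $\ell$ suggested by this count is too small for general spectra, by a factor of order $\log T$.
We know of no earlier sharp comparison for general spectra.

Several of our tools have classical origins.
Cancelling outlying eigenvalues by linear factors goes back to Jennings \cite{Jennings} and Axelsson and Lindskog \cite{AL}.
To offset the growth of these factors, we construct an analogue, for an arbitrary spectrum, of the fast decreasing polynomials of Ivanov and Totik \cite{IT}.
Interpolation lower bounds for CG are due to Greenbaum \cite{G79}.
The layout of the spectrum in our second construction is modeled on that of Musco, Musco, and Sidford \cite{MMS}, who showed that thickening a few eigenvalues into tiny intervals can force polynomials of high degree.

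\begin{table}[t]
\centering
\caption{Iteration bounds for Nystr\"om PCG in exact arithmetic.}
\label{tab:compare}
\small
\begin{tabular}{rccc}
\toprule
 & Sketch size & Spectrum & Iterations \\ \cmidrule(l){2-4}
Condition number \cite{FTU,ZFU,CSU} & $\ell\gtrsim\deff$ & any & $O(\log(1/\eps))$ \\
Eigenvalue count (folklore) & any & $T$ distinct values & at most $\ell T$ \\
Theorems \ref{thm:upper} and \ref{thm:sharp} & any $\ell\ge2$ & any on which CG needs $T$ & \eqref{eq:answer} in the worst case \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:background} recalls the facts we need about CG and the preconditioner.
Section~\ref{sec:upper} gives the upper bound.
Section~\ref{sec:lower} gives the two lower bounds and the application to Nys-IP-PMM.
The longer proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation}
Throughout, $M=N+\delta I$, $2\le\ell\le m$, and $r=\ell-1$.
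We write $\spec(M)$ for the set of eigenvalues and $\kappa(M)$ for the condition number.
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|u\|_M=(u^TMu)^{1/2}$ is the energy norm.
The set $\Poly_n$ consists of the real polynomials $q$ of degree at most $n$ with $q(0)=1$.
The harmonic numbers are $H_j=1+\frac12+\dots+\frac1j$.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise.

\section{Background}\label{sec:background}

\subsection{Conjugate gradients and polynomials}
Let $P$ be a positive definite preconditioner, and put
\[
B=M^{1/2}P^{-1}M^{1/2}.
\]
We always start PCG from zero. Its $n$-th iterate satisfies
\begin{equation}\label{eq:pcg}
\frac{\|\Delta y^{(n)}-M^{-1}\xi\|_M}{\|M^{-1}\xi\|_M}=\min_{q\in\Poly_n}\frac{\|q(B)v\|}{\|v\|},\qquad v=M^{-1/2}\xi .
\end{equation}
We call \eqref{eq:pcg} the \emph{relative error}.
It is within a factor $\sqrt{\kappa(M)}$ of the \emph{relative residual} $\|M\Delta y^{(n)}-\xi\|/\|\xi\|$.
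Plain CG is the case $B=M$. Define
\[
\tau(B,\eps)=\min\{n:\ \text{some } q\in\Poly_n \text{ satisfies } |q|\le\eps \text{ on } \spec(B)\}.
\]
For each $n$, the maximum of \eqref{eq:pcg} over $\xi\neq0$ equals $\min_{q\in\Poly_n}\max_{\spec(B)}|q|$ \cite{G79}.
Hence $\tau(B,\eps)$ is exactly the number of iterations needed to reach relative error $\eps$ for every right-hand side.

For a finite set $X\subset(0,\infty)$ and $x\in X$, let
\[
\Pi_X(x)=\prod_{y\in X\setminus\{x\}}|1-x/y|.
\]
The Lagrange basis polynomial of the node $x$ has absolute value $1/\Pi_X(x)$ at zero.
Evaluating the interpolation formula at zero therefore gives
\begin{equation}\label{eq:lagrange}
\max_{x\in X}|q(x)|\ \ge\ \Big(\sum_{x\in X}\frac1{\Pi_X(x)}\Big)^{-1}\qquad\text{for all } q\in\Poly_{|X|-1}.
\end{equation}

\subsection{Randomized Nystr\"om preconditioners}
Let $\Omega\in\R^{m\times\ell}$ be a test matrix of full column rank.
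In probabilistic statements, its entries are independent standard Gaussians.
Write the Nystr\"om approximation as
\[
\hat N=N\Omega(\Omega^TN\Omega)^\dagger\Omega^TN=\hat U\hat\Lambda\hat U^T,
\]
where $\hat U$ has $\ell$ orthonormal columns and $\hat\Lambda=\diag(\hat\lambda_1,\dots,\hat\lambda_\ell)$ is in decreasing order.
The preconditioner used in \cite{FTU,CSU} is
\begin{equation}\label{eq:P}
P=(\hat\lambda_\ell+\delta)^{-1}\hat U(\hat\Lambda+\delta I)\hat U^T+I-\hat U\hat U^T .
\end{equation}
The upper bound uses only the following properties, which are essentially in \cite{FTU}.

\begin{lemma}\label{lem:nys}
The preconditioner \eqref{eq:P} satisfies
\begin{equation}\label{eq:class}
\rank(P-I)\le r,\qquad I\preceq P\preceq \frac{2}{\lambda_{\min}(M)}\,M .
\end{equation}
\end{lemma}
\begin{proof}
We have $P-I=\hat U(\hat\Lambda-\hat\lambda_\ell I)\hat U^T/(\hat\lambda_\ell+\delta)$.
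This matrix is positive semidefinite of rank at most $r$.
Since $\hat N\preceq N$, it is at most $M/(\hat\lambda_\ell+\delta)$.
It remains to check that $\hat\lambda_\ell\ge\lambda_{\min}(N)$.
This is trivial if $N$ is singular.
Otherwise the $\hat\lambda_i$ are the eigenvalues of the pencil $(\Omega^TN^2\Omega,\ \Omega^TN\Omega)$, and $N^2\succeq\lambda_{\min}(N)N$.
\end{proof}

Under \eqref{eq:class}, $M-B$ is positive semidefinite of rank at most $r$, and $\lambda_{\min}(B)\ge\lambda_{\min}(M)/2$.
In particular, $\kappa(B)\le2\kappa(M)$.

\subsection{Sketch sizes in Nys-IP-PMM}\label{sec:sketch}
Nys-IP-PMM solves the quadratic program (QP)
\begin{equation}\label{eq:qp}
\text{minimize}\quad \tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad Ax=b,\quad x\ge0,
\end{equation}
with $Q\succeq0$ diagonal.
Its $k$-th Newton system is \eqref{eq:system} with $N_k=A(Q+\Theta_k^{-1}+\rho_kI)^{-1}A^T$ and $\delta=\delta_k$.
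Here $\Theta_k=\diag(x^k)\diag(z^k)^{-1}$, where $z^k$ is the dual slack.
The analysis sets both regularization parameters $\rho_k,\delta_k$ equal to the duality measure $\mu_k$.
It stops PCG when the Euclidean norm of the residual is below a fixed multiple of $\mu_k$.
Its bound on the PCG iterations requires a sketch size larger than $8\deff(N_k,\delta_k)$, where $\deff(N,\delta)=\tr(N(N+\delta I)^{-1})$.

In the support vector machine formulation of \cite{CSU} with $d$ features, $m=d+1$, and the free variables give $N_k\succeq(1+\rho_k)^{-1}\diag(I_d,0)$.
As soon as $\rho_k,\delta_k\le1$, we get $\deff(N_k,\delta_k)\ge d/3$, whatever the data.
The required sketch size then exceeds $m$.

\section{An upper bound for low-rank preconditioners}\label{sec:upper}

\subsection{Definition of the extremal sequence}
One integer sequence governs both the upper and the lower bound. Define
\begin{equation}\label{eq:Phi}
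\Phi(1)=1,\qquad k_j=\Big\lceil\frac{\Phi(j)}{j}\Big\rceil,\qquad \Phi(j+1)=\Phi(j)+k_j+r .
\end{equation}
For $\ell=2$ it begins $1,3,6,9,13,17,21,25,30$.

\begin{proposition}\label{prop:Phi}
For all $T\ge1$ and $\ell\ge2$,
\begin{equation}\label{eq:harmonic}
1+(\ell-1)(H_T-1)\ \le\ \frac{\Phi(T)}{T}\ \le\ 1+\ell(H_T-1),
\end{equation}
and $\Phi(T)=T\ln T/\ln\frac{\ell}{\ell-1}+O(\ell T)$.
\end{proposition}

The proof is in Appendix~\ref{sec:pf-Phi}.

\subsection{Convergence for every sketch size}

\begin{theorem}\label{thm:upper}
Let $M$ be positive definite, let $0<\eps\le1/2$, and suppose $\tau(M,\eps)\le T$.
If $P$ satisfies \eqref{eq:class}, then
\[
\tau(B,\eps)\ \le\ \Phi(T)+5(\ell-1)T .
\]
In particular, this holds for the Nystr\"om preconditioner built from any test matrix with $\ell$ independent columns.
\end{theorem}

We prove Theorem~\ref{thm:upper} in Appendix~\ref{sec:pf-upper}.
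The proof starts from a polynomial $p\in\Poly_T$ that is small on $\spec(M)$.
Between two consecutive roots, $p$ can be large at up to $r$ eigenvalues of $B$, and we cancel these by linear factors.
The new factors grow on the upper part of the spectrum.
We offset the growth with the \emph{tails} of $p$, obtained by deleting its $j$ smallest roots.
About $r/j$ copies of the $j$-th tail suffice, and summing over $j$ produces the logarithm.

\section{Lower bounds for Nystr\"om PCG}\label{sec:lower}
Both constructions use a spectrum made of tight clusters of high multiplicity.
We choose the multiplicities so that every cluster contributes comparably to the sketch $N\Omega$.
The preconditioner then keeps every cluster, and also splits off $r$ new eigenvalues just below each one (Lemma~\ref{lem:split}).
The width of each cluster is chosen so that CG can barely cover it with a single root.
After PCG has spent extra roots on the lower clusters, one root no longer covers the next cluster, and the cost compounds up the spectrum.

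\subsection{A matching example}

\begin{theorem}\label{thm:sharp}
Let $T\ge3$, $\ell\ge2$, and $0<\eps\le1/2$.
There is a diagonal matrix $N\succeq0$ such that, with $\delta=1$,
\begin{enumerate}[(i)]
\item $\tau(M,\eps)\le T$;
\item with probability at least $0.9$, the Nystr\"om preconditioner with sketch size $\ell$ gives
\[
\tau(B,\eps)\ \ge\ \tau(B,0.9)\ \ge\ \Phi(T-1);
\]
\item $\tau(M',\eps)\le3T$ for every symmetric matrix $M'$, of any order, whose eigenvalues all lie within $1/\kappa(M)$ of $\spec(M)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:pf-sharp}.
Proposition~\ref{prop:Phi} and Theorems~\ref{thm:upper} and~\ref{thm:sharp} together give \eqref{eq:answer}.

\begin{remark}
Part (iii) shows that the speed of CG on this example does not rest on exactly repeated eigenvalues.
It is motivated by Greenbaum's description of finite precision CG as exact CG for a larger matrix with nearby eigenvalues \cite{G89}.
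We do not prove a statement about floating point arithmetic.
\end{remark}

\subsection{Examples of polynomial size with a fixed right-hand side}

\begin{theorem}\label{thm:poly}
There are absolute constants $C,c_0>0$ with the following property.
Let $T,\ell\ge2$ be integers and let $\eps$ satisfy
\begin{equation}\label{eq:range}
C\ln(T\ell)\le\ln(1/\eps)\le T^{1/4}.
\end{equation}
There are a diagonal matrix $N\succ0$ and a vector $\xi\ne0$ such that, with $\delta=1$,
\begin{enumerate}[(i)]
\item $m\le(T\ell)^C$ and $\kappa(M)\le(T\ell)^C$;
\item after $T$ iterations, CG has relative error and relative residual at most $\eps$, for every right-hand side;
\item with probability at least $0.9$, Nystr\"om PCG with sketch size $\ell$ and right-hand side $\xi$ has relative error and relative residual greater than $\eps$ at every iteration $n<c_0\,\ell T\ln T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:pf-poly}. It gives a very large value of $C$, which we have not tried to reduce.
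Two cases stand out, both with $\eps=(T\ell)^{-C}$ and $\ell$ large.
If $T=\ell$, then CG costs no more than forming the sketch, while PCG needs $\Omega(\ell^2\log\ell)$ further matvecs.
If $T=\lceil(2C\ln\ell)^4\rceil$, then CG needs $O(\log^4m)$ iterations, while PCG needs $m^{\Omega(1)}$.

\subsection{Consequences for Nys-IP-PMM}
Theorem~\ref{thm:upper} applies to every Newton system of Nys-IP-PMM, whatever the sketch size.
Conversely, the systems of Theorem~\ref{thm:poly} do occur in that method.

\begin{corollary}\label{cor:qp}
Assume \eqref{eq:range}, and fix a residual tolerance $\mathrm{tol}>0$ and a centering parameter $\sigma_0\in(0,1)$.
There is a feasible QP \eqref{eq:qp} with $Q=I$, a constraint matrix of full row rank, and at most $2(T\ell)^C$ variables, for which the following holds.
On the first Newton system of \cite[Alg.~3]{CSU}, started from $x^0=z^0=\mathbf 1$ and $y^0=0$, CG reaches a residual of norm at most $\mathrm{tol}$ within $T$ iterations.
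With probability at least $0.9$, Nystr\"om PCG with sketch size $\ell$ needs at least $c_0\,\ell T\ln T$ iterations to do so.
\end{corollary}
\begin{proof}
Take $N$ and $\xi$ from Theorem~\ref{thm:poly}, and scale $\xi$ so that $\|\xi\|=\mathrm{tol}/\eps$. Set
\[
A=\sqrt{3/2}\,\begin{bmatrix}N^{1/2}&-N^{1/2}\end{bmatrix},\qquad b=\xi/(1-\sigma_0),\qquad c=0 .
\]
The QP is feasible because $N\succ0$.
At the starting point $\Theta_0=I$ and $\rho_0=\delta_0=\mu_0=1$, so $N_0=AA^T/3=N$.
The dual, primal, and complementarity blocks of the Newton right-hand side are $r_d=0$, $r_p=(1-\sigma_0)b$, and $r_\mu=-(1-\sigma_0)\mathbf 1$.
Since $A\mathbf 1=0$, the normal equations have right-hand side $r_p+\frac13A(r_d-r_\mu)=\xi$.
Now apply Theorem~\ref{thm:poly}.
\end{proof}

\begin{remark}
The corollary concerns one Newton system, and the norms of the data grow with $T$, $\ell$, and $1/\eps$.
It is consistent with \cite[Thm.~4.1]{CSU}, whose condition on the sketch size fails here, and with the measurements reported there.
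It shows that the observed absence of large slowdowns does not extend to all separable QPs.
\end{remark}

\section{Concluding remarks}
In exact arithmetic, a Nystr\"om preconditioner with sketch size $\ell$ can multiply the worst-case iteration count $T$ of CG by a factor of order $\ell\log T$, and by no more.
The condition number, which at most doubles, gives no warning of this loss.
A solver that runs CG and PCG side by side avoids it at twice the cost per iteration.

Three questions remain open.
We do not know the leading constant when the right-hand side is fixed before the sketch is drawn.
We do not know the smallest dimension in which the full slowdown occurs.
Finally, our upper bound cancels each new eigenvalue with a single root, which rounding errors may prevent, so the worst case in floating point arithmetic could be larger.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:Phi}}\label{sec:pf-Phi}
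Put $R_j=jk_j-\Phi(j)$, so that $0\le R_j\le j-1$.
Put $e_1=r$ and $e_j=k_j-k_{j-1}$ for $j\ge2$.
By \eqref{eq:Phi},
\begin{equation}\label{eq:R}
R_1=0,\qquad R_{j+1}=R_j-r+(j+1)e_{j+1}.
\end{equation}
We first record the identities that the upper bound will use.

\begin{lemma}\label{lem:e}
The $e_j$ are nonnegative integers, and for all $J,t\ge1$,
\[
\sum_{j=1}^Jje_j\ge rJ,\qquad \sum_{j=1}^{t-1}(t-j)e_j=\Phi(t)-t .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:R}, $(j+1)e_{j+1}\ge r-(j-1)>-(j+1)$, so the integer $e_{j+1}$ is nonnegative.
Summing \eqref{eq:R} gives $\sum_{j\le J}je_j=rJ+R_J$.
Finally, $\sum_{j\le J}e_j=r+k_J-1$.
Summing this over $1\le J\le t-1$ and using \eqref{eq:Phi} gives the last identity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Phi}]
By \eqref{eq:Phi}, the difference $\frac{\Phi(j+1)}{j+1}-\frac{\Phi(j)}{j}$ lies between $\frac r{j+1}$ and $\frac{r+1}{j+1}$.
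This proves \eqref{eq:harmonic}.

Let $\alpha=1/\ln(1+1/r)$, so that $r\le\alpha\le r+1$.
We claim that $k_j=\alpha\ln j+O(r)$ for all $j$.
For $j\le2r$ this follows from \eqref{eq:harmonic}.
For $j>2r$, equation \eqref{eq:R} shows that $e_j\in\{0,1\}$, with $e_j=1$ exactly when $R_{j-1}<r$.
Let $a_0<a_1<\cdots$ be the indices $j>2r$ with $e_j=1$.
Since $R_{2r}<2r$, we have $2r<a_0\le2r+2$.
Moreover,
\[
a_i-r\le R_{a_i}\le a_i-1,\qquad a_{i+1}=a_i+\lfloor R_{a_i}/r\rfloor+1 .
\]
Thus $|a_{i+1}-(1+1/r)a_i|\le1$. Equivalently,
\[
a_{i+1}-r\ge(1+1/r)(a_i-r),\qquad a_{i+1}+r\le(1+1/r)(a_i+r).
\]
It follows that $r(1+1/r)^i\le a_i\le5r(1+1/r)^i$.
For $j>2r$ we obtain $k_j-k_{2r}=\#\{i:a_i\le j\}=\alpha\ln(j/r)+O(r)$, which proves the claim.
Therefore $\Phi(T)=1+\sum_{j<T}(k_j+r)=\alpha T\ln T+O(rT)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
\begin{proof}
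Take $p\in\Poly_T$ with $|p|\le\eps$ on $\spec(M)$, and factor it as $p(x)=\prod_i(1-z_ix)$ with $z_i\in\mathbb C$.
Replacing each $z_i$ by $\max\{\operatorname{Re}z_i,0\}$ does not increase $|p|$ anywhere on $(0,\infty)$.
We may therefore assume that
\[
p(x)=\prod_{i=1}^t(1-x/\theta_i),\qquad 0<\theta_1\le\dots\le\theta_t,\qquad 1\le t\le T .
\]
Call a point $x>0$ \emph{good} if $|p(x)|\le\eps$, and \emph{bad} otherwise.
Every eigenvalue of $M$ is good.

\emph{Step 1: locating the bad eigenvalues of $B$.}
Order eigenvalues decreasingly.
Since $M-B$ is positive semidefinite of rank at most $r$, Weyl's inequalities give
$\lambda_{i+r}(B)\le\lambda_{i+r}(M)\le\lambda_i(B)$.
Hence an interval that misses $\spec(M)$ contains at most $r$ eigenvalues of $B$.

The function $\ln|p|$ is concave on $(0,\theta_1)$ and on each $(\theta_i,\theta_{i+1})$.
In each of these intervals the bad points form a subinterval, so each contains at most $r$ bad eigenvalues of $B$.
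There are none above $\theta_t$, because $|p|$ increases there and $\lambda_{\max}(B)\le\lambda_{\max}(M)$.
Let $E_0$ be the set of bad eigenvalues of $B$ below $\theta_1$, and let $E_1$ be the set of the others.
Then $|E_0|\le r$ and $|E_1|\le r(t-1)$.

\emph{Step 2: cancelling $E_1$.}
Define the tails $p_j(x)=\prod_{i>j}(1-x/\theta_i)$, and set
\[
q_1(x)=\prod_{s\in E_1}(1-x/s)\ \prod_{j=1}^{t-1}p_j(x)^{e_j}.
\]
By Lemma~\ref{lem:e}, $\deg q_1\le r(t-1)+\Phi(t)-t$.
We claim that $|q_1(x)|\le1$ at every good $x$.

Let $J=\#\{i:2\theta_i\le x\}$.
The factors of $p(x)$ with $i\le J$ have absolute value at least one, and the others have absolute value at most one.
Since $x$ is good, $J\le t-1$.
If $J=0$, every linear factor of $q_1(x)$ has absolute value at most one, and the claim holds.

Suppose $J\ge1$. For $i,j\le J$, put $f_i=\ln(x/\theta_i-1)$ and $F_j=f_1+\dots+f_j$.
The $f_i$ are nonnegative and nonincreasing, so $F_j\ge(j/J)F_J$.
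If $s\in(\theta_i,\theta_{i+1})$, then $|1-x/s|\le\max\{1,x/\theta_i-1\}$. Hence
\[
\prod_{s\in E_1}|1-x/s|\le \exp(rF_J).
\]
For $j>J$ we have $|p_j(x)|\le1$.
For $j\le J$ we have $|p_j(x)|=|p(x)|\exp(-F_j)\le\exp(-jF_J/J)$.
By Lemma~\ref{lem:e},
\[
|q_1(x)|\le\exp\Big(rF_J-\frac{F_J}{J}\sum_{j=1}^Jje_j\Big)\le1 .
\]

\emph{Step 3: cancelling $E_0$.}
Let $a=-p'(0)=\sum_i1/\theta_i$.
Every good $x$ satisfies $ax\ge1/2$.
This is clear for $x\ge\theta_1$, and for $x<\theta_1$ it follows from $1-ax\le p(x)\le1/2$.
In particular $a\lambda_{\min}(M)\ge1/2$.
Since $\lambda_{\min}(B)\ge\lambda_{\min}(M)/2$, we get $as\ge1/4$ for all $s\in E_0$.

The polynomial $h(x)=(1-p(x))/(ax)$ belongs to $\Poly_{t-1}$.
For good $x$ and $s\in E_0$,
\[
|(1-x/s)\,h(x)|\le\max\Big\{1,\frac xs\Big\}\frac{3}{2ax}=\max\Big\{\frac3{2ax},\frac3{2as}\Big\}\le6 .
\]
Since $|p(x)|^3\le1/8$, the polynomial
\[
q_0(x)=\prod_{s\in E_0}\big[(1-x/s)\,h(x)\,p(x)^3\big]
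\]
has absolute value at most one at every good point. Its degree is at most $4rt$.

\emph{Step 4: conclusion.}
The product $p\,q_0q_1$ equals one at zero.
It vanishes at the bad eigenvalues of $B$ and has absolute value at most $\eps$ at the good ones.
Its degree is at most $\Phi(t)+5rt\le\Phi(T)+5rT$.
The last sentence of the theorem follows from Lemma~\ref{lem:nys}.
\end{proof}

\subsection{Lemmas for Theorems~\ref{thm:sharp} and~\ref{thm:poly}}
We need a crude bound on the eigenvalue gaps of a Wishart matrix.

\begin{lemma}\label{lem:wishart}
Let $G$ be an $\ell\times\ell$ standard Gaussian matrix, and let $\omega_1\le\dots\le\omega_\ell$ be the eigenvalues of $G^TG$.
With probability at least $0.98$, we have $\omega_\ell\le100\ell^2$ and $\omega_{i+1}-\omega_i\ge(4000\ell^3)^{-2}$ for all $i$.
\end{lemma}
\begin{proof}
The singular values $s_i=\sqrt{\omega_i}$ have joint density proportional to
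\[
\exp\Big(-\frac12\sum_is_i^2\Big)\prod_{i<j}(s_j^2-s_i^2)
\]
on $0<s_1<\dots<s_\ell$ \cite[sect.~3.2]{Muirhead}.
By Markov's inequality, $\sum_is_i^2\le100\ell^2$ with probability at least $0.99$.
Let $\zeta=1/(4000\ell^3)$, and let $\mathcal E_i$ be the set of vectors $s$ that satisfy this bound and have $s_{i+1}-s_i<\zeta$.

Add a number $h\in[0,1/(20\ell^2)]$ to each of $s_{i+1},\dots,s_\ell$.
This does not decrease the product in the density.
On $\mathcal E_i$ it multiplies the exponential by at least $\exp(-10\ell^2h-\ell h^2/2)\ge1/2$.
The translates of $\mathcal E_i$ by $h=0,\zeta,2\zeta,\dots$ in this range are disjoint, and there are at least $1/(20\ell^2\zeta)$ of them.
Hence $\Pr(\mathcal E_i)\le40\ell^2\zeta$, and these probabilities sum to at most $0.01$.
Finally, $\omega_{i+1}-\omega_i\ge(s_{i+1}-s_i)^2$.
\end{proof}

The next lemma shows that one Gaussian sketch can split all the clusters at once.

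\begin{lemma}\label{lem:split}
There is an absolute constant $C_1\ge10$ with the following property.
Let $t\ge1$, $\ell\ge2$, and $\gamma=(2t\ell)^{-C_1}$.
Let $\theta_1,\dots,\theta_t$ satisfy $\theta_1\ge2$ and $\theta_{j+1}\ge(1+\frac1{2t})\theta_j$.
Let $Z_j\subset[\theta_j,(1+\gamma^2)\theta_j]$ be sets with $1\le|Z_j|\le1/\gamma$.
Then there is a diagonal $N\succ0$ of order $m\le\gamma^{-7}\theta_t^2$ such that, with $\delta=1$,
\begin{enumerate}[(i)]
\item $\spec(M)=Z_1\cup\dots\cup Z_t\cup\{\theta_*\}$, where $2\theta_t\le\theta_*\le\gamma^{-3}\theta_t$;
\item with probability at least $0.97$, the spectrum of $B$ contains, for every $j$, the set $Z_j$ and $r$ points of $[(1-\sqrt\gamma)\theta_j,(1-\gamma^2)\theta_j]$ with pairwise distances at least $\gamma^2\theta_j$.
\end{enumerate}
\end{lemma}

We call the $r$ new points the \emph{satellites} of $\theta_j$.

\begin{proof}
In this proof, $O_*(u)$ denotes a scalar or symmetric matrix of norm at most $(2t\ell)^{O(1)}u$, with an exponent independent of $C_1$.
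We take $C_1$ large compared with these exponents.

\emph{Step 1: the matrix.}
Put
\[
\nu_j=\theta_j-1,\qquad m_j=\lceil\gamma^{-6}(\nu_t/\nu_j)^2\rceil,\qquad S_1=\sum_jm_j\nu_j,\qquad S_2=\sum_jm_j\nu_j^2 .
\]
Let $N_j$ be a diagonal matrix of order $m_j$ whose entries are the numbers $z-1$ with $z\in Z_j$, each occurring at least $\ell$ times.
These entries lie in $[\nu_j,(1+2\gamma^2)\nu_j]$. Set
\[
N=\diag(N_1,\dots,N_t,\nu_*I_\ell),\qquad \nu_*=\sqrt{\gamma S_2},\qquad\theta_*=\nu_*+1 .
\]
Each $m_j\nu_j^2$ lies between $\gamma^{-6}\nu_t^2$ and $2\gamma^{-6}\nu_t^2$.
This gives (i) and the bound on $m$, and it shows that $w_j\coloneqq m_j\nu_j^2/S_2\ge1/(2t)$.
Since $S_1\ge S_2/\nu_t$, it also gives $\nu_*/S_1\le\gamma^3$.
Every point of $Z_j$ has multiplicity greater than $r\ge\rank(M-B)$, so it remains an eigenvalue of $B$.

\emph{Step 2: the sketch.}
Partition the rows of $\Omega$ into blocks $\Omega_1,\dots,\Omega_t,\Omega_*$ in the same way.
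We have $\mathbb E\|\Omega_j^T\Omega_j/m_j-I\|_F^2=\ell(\ell+1)/m_j\le2\ell^2\gamma^6$.
By Markov's inequality, $\|\Omega_j^T\Omega_j/m_j-I\|\le\gamma^2$ for all $j$, with probability at least $0.99$.
Assume this event and the conclusion of Lemma~\ref{lem:wishart} for $W=\Omega_*^T\Omega_*$.
Together they have probability at least $0.97$.
The sketch $Y=N\Omega$ and its blocks $Y_j=N_j\Omega_j$ then satisfy
\begin{gather*}
Y_j^TY_j=S_2\big(w_jI+O_*(\gamma^2)\big),\qquad Y^TY=S_2\big(I+\gamma W+O_*(\gamma^2)\big),\\
\Omega^TN\Omega=S_1\big(I+O_*(\gamma^2)\big).
\end{gather*}

\emph{Step 3: the preconditioner.}
The matrix $V=Y(Y^TY)^{-1/2}$ has orthonormal columns, and $\hat N=VFV^T$ with
\[
F=(Y^TY)^{1/2}(\Omega^TN\Omega)^{-1}(Y^TY)^{1/2}=\frac{S_2}{S_1}\big(I+\gamma W+O_*(\gamma^2)\big).
\]
Let $\beta=S_2/(S_1+S_2)$, which lies in $[1/2,1)$ because $\nu_j\ge1$.
Then $F+I$ is a positive multiple of $I+\beta\gamma W+O_*(\gamma^2)$.
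By \eqref{eq:P}, $P^{-1}=I-K$, where $K=VDV^T$ and
\[
D=I-(\lambda_{\min}(F)+1)(F+I)^{-1}=\beta\gamma(W-\omega_1I)+O_*(\gamma^2).
\]
In particular, $D\succeq0$ and $K=O_*(\gamma)$.

The $j$-th diagonal block of $K$ is $K_{jj}=V_jDV_j^T$, where $V_j=Y_j(Y^TY)^{-1/2}$ satisfies $V_j^TV_j=w_jI+O_*(\gamma)$.
Apart from $m_j-\ell$ zeros, the eigenvalues of $K_{jj}$ are those of $D^{1/2}V_j^TV_jD^{1/2}=w_jD+O_*(\gamma^2)$.
They are therefore $u_{j,i}+O_*(\gamma^2)$, where
\[
u_{j,i}=\beta w_j\gamma(\omega_i-\omega_1),\qquad i=1,\dots,\ell .
\]
We have $u_{j,1}=0$. For large $C_1$, Lemma~\ref{lem:wishart} gives $u_{j,i+1}-u_{j,i}\ge4\gamma^{3/2}$ and $u_{j,\ell}\le\sqrt\gamma/2$.

\emph{Step 4: counting eigenvalues.}
Fix $j$, and let $x=(1-u)\theta_j$ with $0<u\le\sqrt\gamma$.
The matrix $B-xI$ is congruent to $(I-xM^{-1})-K$.
On block $j$, the diagonal matrix $I-xM^{-1}$ equals $uI+O_*(\gamma^2)$.
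Its other diagonal entries have absolute value at least $1/(4t)$, and their signs do not depend on $u$.

Since $\|K\|\le1/(8t)$, the principal submatrix of $(I-xM^{-1})-K$ outside block $j$ has an inertia independent of $u$, and its inverse has norm at most $8t$.
Its Schur complement is $uI-K_{jj}+O_*(\gamma^2)$.
Suppose that $u$ is at distance at least $\gamma^{3/2}$ from every $u_{j,i}$.
By additivity of inertia, the number of eigenvalues of $B$ below $x$ is then a constant plus $\#\{i:u_{j,i}>u\}$.

For $i=2,\dots,\ell$, compare the counts at the two values $u=u_{j,i}\pm\gamma^{3/2}$.
They differ by one, so $B$ has an eigenvalue $(1-u)\theta_j$ with $|u-u_{j,i}|\le\gamma^{3/2}$.
These $r$ eigenvalues satisfy (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:pf-sharp}
\begin{proof}
Let $t=T-2$, and take $\gamma$ from Lemma~\ref{lem:split} and $k_j$ from \eqref{eq:Phi}.
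We use a parameter $\Lambda\to\infty$.
In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $T$, $\ell$, and $\eps$, but not on $\Omega$.
For $j=1,\dots,t$, put
\[
\theta_j=\exp(\Lambda^j),\qquad\eta_j=\frac\eps2\,(2\theta_j)^{-j},\qquad Z_j=\{\theta_j(1+i\eta_j/k_j):0\le i<k_j\}.
\]
By \eqref{eq:harmonic}, $k_j\le1/\gamma$, so Lemma~\ref{lem:split} applies for large $\Lambda$.
Append a zero row and a zero column to the matrix that it provides.
This appends a diagonal entry $1$ to each of $M$, $P$, and $B$, and changes nothing else.
Now $\kappa(M)=\theta_*$.

\emph{Part (i).} Consider
\[
p(x)=(1-x)(1-x/\theta_*)\prod_{j=1}^t(1-x/\theta_j)\in\Poly_T .
\]
It vanishes at $1$ and $\theta_*$.
Suppose $|1-x/\theta_j|\le2\eta_j$.
Each of the $j$ roots below $\theta_j$ contributes a factor of absolute value at most $2\theta_j$, and each root above $\theta_j$ contributes at most one.
Hence $|p(x)|\le\eps$.
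This covers $Z_j$ and proves (i).

\emph{Part (ii).}
Assume the event of Lemma~\ref{lem:split}(ii).
Let \emph{level $j$} consist of $Z_j$ and the $r$ satellites of $\theta_j$.
Let $X\subset\spec(B)$ consist of the point $1$ and all the levels.
By \eqref{eq:Phi}, exactly $\Phi(j)$ points of $X$ lie below level $j$, and $|X|=\Phi(t+1)=\Phi(T-1)$.
For $x$ in level $j$ and $y\in X\setminus\{x\}$,
\[
\ln|1-x/y|=
\begin{cases}
(1+o(1))\Lambda^j,&\text{if $y$ lies below level $j$};\\
-j\Lambda^j+O(1),&\text{if } x,y\in Z_j;\\
O(1),&\text{otherwise}.
\end{cases}
\]
The definition of $k_j$ gives $\Phi(j)-j(k_j-1)\ge1$.
Therefore $\ln\Pi_X(x)\ge(1-o(1))\Lambda^j$.
Also $\Pi_X(1)=1-o(1)$, so $\sum_{x\in X}1/\Pi_X(x)=1+o(1)$.
For large $\Lambda$, \eqref{eq:lagrange} shows that every $q\in\Poly_{|X|-1}$ exceeds $0.9$ in absolute value somewhere on $X$.
This proves (ii).

\emph{Part (iii).}
Use $\tilde p(x)=p(x)(1-x/\theta_t)^t(1-x/\theta_*)^t\in\Poly_{3T}$, and let $x$ be within $1/\theta_*$ of $\spec(M)$.
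If $x$ is near $1$, then $|\tilde p(x)|\le1/\theta_*$.
If $x$ is near $Z_j$ with $j<t$, then $1/\theta_*\le\eta_j$ for large $\Lambda$, so $|\tilde p(x)|\le|p(x)|\le\eps$ by the estimate in part (i).
If $x$ is near $Z_t$ or $\theta_*$, then $t$ factors of $\tilde p(x)$ are $O(\theta_t)$, another $t+1$ are $O(1/\theta_t)$, and the rest are $O(1)$.
In that case $\tilde p(x)=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{sec:pf-poly}
\begin{proof}
To keep the condition number polynomial, we place many clusters at each scale.

\emph{Step 1: the centers.} Set
\[
L=\ln(T\ell),\qquad a=\frac{\ln T}{2L},\qquad s=\Big\lfloor\frac{\ln(1/\eps)}{20}\Big\rfloor,\qquad \Gamma=e^{400}.
\]
Then $a<1/2$. By taking $C$ large in \eqref{eq:range}, we may assume that $T$ and $s/L$ exceed any fixed constant.
In particular,
\[
e^{-21s}\le\eps\le e^{-20s},\qquad s\le T^{1/4}/20,\qquad 1/a\le T^{1/4}.
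\]
Let $t_b=\lceil se^{ab}\rceil$ for $b\ge0$, so that $t_b\le t_{b+1}\le2t_b$.
Let $\bar b$ be the largest integer with $t\coloneqq t_0+\dots+t_{\bar b}\le T-1$.
Then $t\ge T/3$.
Moreover,
\[
e^{a\bar b}\le T,\qquad T/3\le t\le 4se^{a\bar b}/a\le\sqrt T\,e^{a\bar b}/5,
\]
and so $L\le\bar b\le2L$.
For $0\le b\le\bar b$, \emph{block $b$} consists of the $t_b$ centers
\[
\Gamma^{b+1}(1+i/t_b),\qquad 0\le i<t_b .
\]
List all the centers as $\theta_1<\dots<\theta_t$.
They satisfy the spacing condition of Lemma~\ref{lem:split}. Take $\gamma$ from that lemma.

\emph{Step 2: the number of nodes at each center.} Define
\[
\Delta=ar/100,\qquad u_0=1,\qquad u_{b+1}=\min\{8u_b,\ u_b+\Delta\},\qquad n_b=\lceil u_b\rceil .
\]
We will place $n_b$ interpolation nodes near each center of block $b$.
For $d\ge1$,
\begin{equation}\label{eq:nb}
n_{b+1}\le8n_b,\qquad 0\le n_{b+d}-n_b\le1+\Delta d,\qquad sn_b\le s(2+\Delta b)\le2rt_b .
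\end{equation}
The first term of the minimum is the smaller one only during an initial run of at most $\log_8\ell\le\bar b/2$ steps.
Hence $n_b\ge\Delta\bar b/4\ge r\ln T/800$ for $b\ge3\bar b/4$.
These blocks contain at least $t/4\ge T/12$ centers. Thus
\begin{equation}\label{eq:count}
\sum_bn_bt_b\ge c_0\,\ell T\ln T,\qquad c_0=1/20000 .
\end{equation}

\emph{Step 3: logarithmic sums.}
Fix a center $\theta_j$ in block $b$.
Let $E_{b'}$ be the sum of $\ln|1-\theta_j/\theta_i|$ over the centers $\theta_i\ne\theta_j$ of block $b'$.
For $d\ge1$, whenever the blocks exist,
\begin{equation}\label{eq:E}
200\,d\,t_{b-d}\le E_{b-d}\le800\,d\,t_{b-d},\qquad -3t_b\le E_b\le0,\qquad -4\Gamma^{-d}t_{b+d}\le E_{b+d}\le0 .
\end{equation}
The first bound holds because $\Gamma^d/4\le\theta_j/\theta_i-1\le2\Gamma^d$ in block $b-d$.
The third holds because $\theta_j/\theta_i\le2\Gamma^{-d}$ in block $b+d$.
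For the second, suppose $\theta_j$ is in position $i$ of its block. Then
\[
1\ge \exp(E_b)\ge\frac{i!\,(t_b-1-i)!}{(2t_b)^{t_b-1}}\ge\frac{(t_b-1)!}{(4t_b)^{t_b-1}}\ge(4e)^{-t_b}.
\]

Define
\[
U_j=\sum_{b'<b}E_{b'},\qquad G_j=\sum_{b'}E_{b'},\qquad\Psi_j=\sum_{b'}n_{b'}E_{b'} .
\]
By \eqref{eq:nb} and \eqref{eq:E}, the blocks $b'\ge b$ contribute at least $-4t_b$ to $G_j$, and at least $-4n_bt_b$ to $\Psi_j$.
For $b\ge1$ we also have $U_j\ge E_{b-1}\ge100t_b$ and $n_{b-1}\ge n_b/8$. Therefore
\begin{equation}\label{eq:first}
G_j\ge U_j-4t_b\ge-4s,\qquad
\Psi_j\ge\begin{cases}-4s,&\text{if } b=0;\\ 8n_bt_b,&\text{if } b\ge1.\end{cases}
\end{equation}

For $b\ge1$ we need a finer comparison of $\Psi_j$ with $G_j$.
By \eqref{eq:E}, the ratio of $E_{b-d}$ to $se^{ab}\,d\,e^{-ad}$ lies in $[200,1600]$.
Truncating a distribution from above does not increase its mean, so
\[
\frac{\sum_{d=1}^bd\,E_{b-d}}{U_j}\le8\,\frac{\sum_{d\ge1}d^2e^{-ad}}{\sum_{d\ge1}d\,e^{-ad}}=8\coth(a/2)\le\frac{24}a .
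\]
Together with \eqref{eq:nb} and \eqref{eq:E}, this gives
\[
\Psi_j-n_bG_j\ \ge\ -\sum_{d=1}^b(1+\Delta d)E_{b-d}-4t_b\sum_{d\ge1}(1+\Delta d)(2/\Gamma)^d\ \ge\ -U_j-\frac r4U_j-rt_b .
\]
Adding $\ell G_j\ge(r+1)(U_j-4t_b)$, we obtain
\begin{equation}\label{eq:second}
\Psi_j-(n_b-\ell)G_j\ \ge\ \tfrac34rU_j-9rt_b\ \ge\ 66\,rt_b\qquad(b\ge1).
\end{equation}

\emph{Step 4: the matrix, and parts (i) and (ii).}
For a center $\theta_j$ in block $b$, put
\[
z_j=\max\{1,n_b-r\},\qquad\eta_j=\exp(-G_j-25s),\qquad Z_j=\{\theta_j(1+i\eta_j/z_j):0\le i<z_j\}.
\]
By \eqref{eq:first}, $\eta_j\le e^{-21s}\le\gamma^2$.
Also $z_j\le n_b\le2+\Delta\bar b\le t\ell$.
Let $N$ be the matrix given by Lemma~\ref{lem:split}.
Since $\theta_t\le2\Gamma^{2L+1}$, the numbers $m$, $\kappa(M)$, and $1/\gamma$ are at most $(T\ell)^{O(1)}$, with an exponent independent of $C$.
For large $C$ this proves (i), and it also gives
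\begin{equation}\label{eq:small}
\max\{2/\gamma^2,\ \kappa(M),\ 10^3m^{3/2}\}\le e^s .
\end{equation}

Suppose $x$ and $y$ are within relative distance $\sqrt\gamma$ of distinct centers $\theta_j$ and $\theta_i$, respectively.
The spacing of the centers gives
\begin{equation}\label{eq:move}
\ln|1-x/y|=\ln|1-\theta_j/\theta_i|+O(t\sqrt\gamma).
\end{equation}
Since $C_1\ge10$ and $t$ is large, any $t^2\ell$ such error terms have a sum of absolute value at most one.

The polynomial $p(x)=(1-x/\theta_*)\prod_j(1-x/\theta_j)$ belongs to $\Poly_T$ and vanishes at $\theta_*$.
By \eqref{eq:move}, $|p|\le\eta_j\exp(G_j+1)\le e^{-24s}$ on $Z_j$.
By \eqref{eq:pcg} and \eqref{eq:small}, the relative error and the relative residual of CG after $T$ steps are at most $e^{-23s}\le\eps$.
This proves (ii).

\emph{Step 5: interpolation.}
Assume the event of Lemma~\ref{lem:split}(ii).
For each center $\theta_j$ in block $b$, take the points of $Z_j$ and $n_b-z_j\le r$ of its satellites.
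Together these form a set $X\subset\spec(B)$ with $|X|=\sum_bn_bt_b\le t^2\ell$.

Let $x\in X$ belong to a center $\theta_j$ in block $b$.
By \eqref{eq:move}, the nodes of the other centers contribute at least $\Psi_j-1$ to $\ln\Pi_X(x)$.
Now let $y\ne x$ be a node of the same center.
By \eqref{eq:small}, if $x$ or $y$ is a satellite, then $|1-x/y|\ge\gamma^2/2\ge e^{-s}$.
If both lie in $Z_j$, then $|1-x/y|\ge\eta_j/(2z_j)\ge\exp(-G_j-26s)$.
There are three cases.
\begin{itemize}
\item If $b=0$, then $n_0=1$, and \eqref{eq:first} gives $\ln\Pi_X(x)\ge-4s-1\ge-5s$.
\item If $b\ge1$, and either $x$ is a satellite or $z_j=1$, then \eqref{eq:first} gives
\[
\ln\Pi_X(x)\ge8n_bt_b-1-sn_b\ge0 .
\]
\item If $b\ge1$, $x\in Z_j$, and $z_j\ge2$, then $z_j-1=n_b-\ell$. By \eqref{eq:second} and \eqref{eq:nb},
\[
\ln\Pi_X(x)\ge\Psi_j-1-(n_b-\ell)G_j-26sn_b\ge66\,rt_b-1-52\,rt_b\ge0 .
\]
\end{itemize}
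Thus $\sum_{x\in X}1/\Pi_X(x)\le|X|e^{5s}\le e^{6s}$. By \eqref{eq:lagrange},
\begin{equation}\label{eq:minmax}
\max_{\spec(B)}|q|\ge e^{-6s}\qquad\text{for all }q\in\Poly_{|X|-1}.
\end{equation}

\emph{Step 6: the right-hand side.}
Let $\xi=M^{1/2}v$, where $v$ is a standard Gaussian vector independent of $\Omega$.
Given $\Omega$, the coordinates of $v$ in an orthonormal eigenbasis of $B$ are independent standard Gaussians.
With probability at least $0.98$, they all have absolute value at least $1/(100m)$, and $\|v\|\le10\sqrt m$.
Then \eqref{eq:pcg}, \eqref{eq:small}, and \eqref{eq:minmax} show that the relative error is at least
\[
10^{-3}m^{-3/2}e^{-6s}\ge e^{-7s}
\]
at every iteration $n<|X|$.
The relative residual is then at least $e^{-8s}>\eps$.

This happens with probability at least $0.95$ over the pair $(\Omega,v)$.
By Fubini's theorem, some fixed $v$ achieves it with probability at least $0.9$ over $\Omega$.
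With \eqref{eq:count}, this proves (iii).
\end{proof}

\end{document}
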